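# Inferring Answers to Queries by Pumping

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasarch and Lee proved a lifting lemma for query inference. If the passive inference types $\mathcal I$ and $\mathcal J$ are invariant under a certain coding operator $\Omega$, and the query language $L$ is reducible to $[\mathrm{Succ},<]^2$, then

$$\mathcal J-\mathcal I\neq\emptyset\ \Rightarrow\ \mathcal J-\mathrm Q\mathcal I(L)\neq\emptyset .$$

Their proof quotes the contraction theorem of Elgot and Rabin and builds $\Omega$ from an enumeration of the automata of all queries. We give a proof that needs neither. Once a query and its negation have been translated into Büchi automata, the pigeonhole principle is enough. We also reprove their theorem that inferring answers and inferring programs are incomparable, and we lift separations involving anomalies whenever a class of sets witnesses them.

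*Key words:* Inductive Inference, Queries, Büchi Automata, Pumping

## 1 Introduction

A scientist who watches an experiment has only finitely much data at any moment. A scientist who may consult an expert can ask "Does the signal ever stop for good?", and so learn something that no finite record reveals. Now suppose that two observers can discover more than one can. Does the pair keep its advantage when everyone may consult the expert?

In inductive inference the observer is a *passive* learner, which reads the values of a computable function and guesses programs for it [3]. The scientist with an expert is a *query* learner, which may also ask questions written in a logical language [11]. Gasarch and Lee [9] showed that, for many languages, separations between passive inference types survive the addition of queries. They code each function $f$ by a set $\Omega(f)$ on which the expert is useless, because every question about $\Omega(f)$ can be answered from finitely much data.

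The work lies in answering those questions. The characteristic string of $\Omega(f)$ consists of long blocks of 0's separated by 1's. Gasarch and Lee shorten the blocks until the string is ultimately periodic, and quote a theorem of Elgot and Rabin [6] to see that a nondeterministic automaton does not notice.

We start at the periodic string and only *lengthen* its blocks. An accepting run survives lengthening, since it can repeat a loop. One of the automata for $\phi$ and $\neg\phi$ accepts the periodic string, so this easy direction already determines the answer to $\phi$.

Several ingredients come from earlier work. The coding by factorial gaps and the plan of simulating the expert are those of [9]. Stephan [17] had used a similar operator approach for the language $[+,<]$, building on Gasarch, Pleszkoch and Solovay [10]. Reductions between query languages are due to Gasarch and Hird [8]. Repeating a loop is the classical pumping argument of Rabin and Scott [15].

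As a statement, our Lemma 4.1 is a form of Elgot–Rabin contraction. Later treatments of contraction use finite semigroups [2] or deterministic Muller automata. The closest one we know is the short argument of Nieuwveld and Ouaknine [14, Proposition 8], which starts from a deterministic automaton and therefore rests on McNaughton's theorem [13]. Our contribution is the observation that, with an automaton for $\neg\phi$ at hand, the lifting lemma requires no shortening argument, no semigroups and no determinization.

Section 2 fixes the definitions and Section 3 lists the results. Section 4 contains the pumping argument. Section 5 compares answers with programs, and Section 6 proves the lifting lemma. Section 7 records what remains open.

## 2 Notations and Definitions

### 2.1 Standard Notations

Let $\mathbb N=\{0,1,\dots\}$. We write $\mathbb N^\omega$ for the total functions on $\mathbb N$, $\mathrm{DEC}$ for the computable ones, and $f[n]$ for the sequence $f(0),\dots,f(n)$. A *concept class* is a subset of $\mathrm{DEC}$. A set is identified with its characteristic function and with the corresponding infinite binary string. The symbol $\subset$ means proper inclusion.

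A *passive learner* is a machine that reads $f(0),f(1),\dots$ and outputs a sequence of programs, its *conjectures*. A *success criterion* is a condition on $f$ and on the sequences output by a fixed number of learners. The associated *passive inference type* $\mathcal I$ consists of the concept classes $\mathcal C$ for which some choice of learners succeeds on every $f\in\mathcal C$.

**Definition 2.1** Let $a,j\in\mathbb N\cup\{*\}$, where "at most $*$" means "finitely many".

- a) A learner meets the criterion $\mathrm{BC}^a$ on $f$ if it outputs an infinite sequence of conjectures, all but finitely many of which compute $f$ with at most $a$ errors (*anomalies*). Divergence counts as an error.
- b) It meets $\mathrm{EX}^a_j$ if, in addition, its conjecture changes at most $j$ times.
- c) The prefix $[c,d]$ means that at least $c$ out of $d$ learners meet the criterion.

We omit $a=0$, $j=*$ and the prefix $[1,1]$. The types $[c,d]\mathrm{EX}^a_j$ and $[c,d]\mathrm{BC}^a$ are called *standard*. The type $\mathrm{PEX}_0$ is $\mathrm{EX}_0$ restricted to learners that only ever output programs for total functions.

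### 2.2 Query Languages

A *query language* has the logical symbols, equality, numerals, a function symbol $\mathcal F$, and possibly symbols for some computable functions and relations. It is named by these extra symbols, as in $[\emptyset]$ and $[+,<]$. The language $[\mathrm{Succ},<]^2$ has successor and order, and also allows quantification over subsets of $\mathbb N$.

A *query* $\phi$ is a sentence of the language. Its truth value when $\mathcal F$ denotes $f$ is $\phi(f)\in\{0,1\}$.

### 2.3 Answer Inference Types

**Definition 2.2** ([9]) An *answer inference machine* is a total machine $M$ with outputs $M(\phi,f[n])\in\{0,1,?\}$, where "?" means that it has made no guess yet. Let $\mathcal C\subseteq\mathbb N^\omega$.

- a) $\mathcal C\in\mathrm{QAN}_0(L)$ if some $M$, for every query $\phi$ in $L$ and every $f\in\mathcal C$, eventually guesses $\phi(f)$ and never guesses anything else. Equivalently, one algorithm computes $\phi(f)$ from $\phi$ and finitely many values of $f$.
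- b) $\mathcal C\in\mathrm{Q_2AN}(L)$ if some $M$ satisfies $\lim_n M(\phi,f[n])=\phi(f)$ for every $f\in\mathcal C$ and every $\phi$ in $L$ with at most one alternation of quantifiers.

### 2.4 Büchi Automata and $[\mathrm{Succ},<]^2$

A *Büchi automaton* is a nondeterministic finite automaton that reads infinite strings. It accepts a string if some run on that string visits accepting states infinitely often. The following theorem, which [9] also assumes, is the only result from automata theory that we quote.

**Theorem 2.3** (Büchi [1]) From a monadic second order formula $\phi(X)$ over $(\mathbb N,\mathrm{Succ},<)$ one can construct a Büchi automaton that accepts exactly the sets satisfying $\phi$.

When $\mathcal F$ denotes a set $X$, a query in $[\mathrm{Succ},<]^2$ can be rewritten as such a formula. Introduce variables to remove nested terms, and then replace $\mathcal F(x)=y$ by $(x\in X\wedge y=1)\vee(x\notin X\wedge y=0)$.

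**Corollary 2.4** Given a query $\phi$ in $[\mathrm{Succ},<]^2$ and finite binary strings $u,v$ with $v$ nonempty, one can compute $\phi(uv^\omega)$.

**Proof:** Take the automaton for $\phi$. Form the finite graph of pairs (state, position in $uv$), with edges given by the transitions, where the last position is followed by the first position of $v$. The automaton accepts $uv^\omega$ exactly when a cycle containing an accepting state is reachable from the start. ■

### 2.5 Reductions

**Definition 2.5** ([8]) Let $E\subseteq\mathbb N$ be infinite and computable, and let $h:E\to\mathbb N$ be a computable bijection. We write $L\le_{\mathbb N}[\mathrm{Succ},<]^2$ *via* $(E,h)$ if from each query $\psi$ in $L$ one can compute a query $\psi'$ in $[\mathrm{Succ},<]^2$ such that $\psi(A)=\psi'(h(A))$ for all $A\subseteq E$.

The language $[\mathrm{Succ},<]^2$ reduces to itself via the identity. Further examples are $[+,<]$ and $[+,<,\mathrm{POW}_b]$, where $b\ge2$ and $\mathrm{POW}_b$ recognizes the powers of $b$ [8]. For a class of sets $\mathcal S$, put $h^{-1}(\mathcal S)=\{h^{-1}(X):X\in\mathcal S\}$.

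**Lemma 2.6** Let $L\le_{\mathbb N}[\mathrm{Succ},<]^2$ via $(E,h)$. If a class of sets $\mathcal S$ is in $\mathrm{QAN}_0([\mathrm{Succ},<]^2)$, then $h^{-1}(\mathcal S)\in\mathrm{QAN}_0(L)$.

**Proof:** If $A=h^{-1}(X)$, then $\psi(A)=\psi'(X)$, and the bits of $X$ are available as $X(n)=A(h^{-1}(n))$. ■

**Note 2.7** In [8,9], passive inference types are insensitive to renaming: $\mathcal S\in\mathcal I\Leftrightarrow h^{-1}(\mathcal S)\in\mathcal I$ for every class $\mathcal S$ of computable sets. We prove this for all standard types in Lemma 5.3(b). For other criteria we take it as part of the meaning of "inference type". This excludes no type treated in [9], where the property is asserted for all of them.

## 3 Technical Summary

For the rest of the paper, fix $L\le_{\mathbb N}[\mathrm{Succ},<]^2$ via $(E,h)$. We prove the following. Items 1–3 are results of Gasarch and Lee.

1. *All queries about coded functions can be answered:* $\Omega(\mathbb N^\omega)\in\mathrm{QAN}_0([\mathrm{Succ},<]^2)$. This is Theorem 7.9 of [9].
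2. *Answers and programs are incomparable:* $\mathrm{PEX}_0\not\subseteq\mathrm{Q_2AN}([\emptyset])$ and $\mathrm{QAN}_0(L)\not\subseteq[1,n]\mathrm{QBC}^a(L)$ for $n\ge1$, $a\in\mathbb N$. These are Theorem 7.1 and Corollary 8.5 of [9].
3. *Separations lift:* for types invariant under $\Omega$, if $\mathcal J-\mathcal I\ne\emptyset$ then $\mathcal J-\mathrm Q\mathcal I(L)\ne\emptyset$. This is the lifting lemma, Theorems 8.8 and 8.9 of [9].
4. *Separations between standard types with anomalies lift when a class of sets witnesses them.* This answers part of a question in [9].

Given Section 2, the proof of the lifting lemma consists of Lemma 4.1, Theorem 4.4, Lemma 6.2 and Theorem 6.4.

## 4 When Can Every Query Be Answered?

### 4.1 A Pumping Lemma

**Lemma 4.1** From a query $\phi$ in $[\mathrm{Succ},<]^2$ one can compute $k\ge3$ with the following property. If $u$ is a finite binary string, $p\ge k$, and $p_0,p_1,\ldots\in\{p,\ p+k!,\ p+2\cdot k!,\dots\}$, then

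$$\phi(u\,0^{p_0}1\,0^{p_1}1\cdots)=\phi\big(u\,(0^p1)^\omega\big).$$

**Proof:** Construct Büchi automata for $\phi$ and for $\neg\phi$, and let $k\geq 3$ bound the number of states of each. One of the two accepts $u(0^p1)^\omega$. Fix an accepting run of that automaton.

While reading the $i$th block $0^p$, the run repeats a state within $k$ steps. So it contains a loop that reads $0^{\ell_i}$, where $1\le\ell_i\le k$. Now $\ell_i$ divides $k!$, which divides $p_i-p$. For every $i$, go around this loop $(p_i-p)/\ell_i$ additional times.

The result is a run on $u\,0^{p_0}1\,0^{p_1}1\cdots$. It retains every visit of the old run to an accepting state. Hence the same automaton accepts both strings, and they give $\phi$ the same truth value. ■

### 4.2 The Omega Operator $\Omega$

**Definition 4.2** Fix any computable, nondecreasing, unbounded sequence of natural numbers $m_0,m_1,\dots$. For $f\in\mathbb N^\omega$ let

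$$\Omega(f)=0^{(f(0)+1)\,m_0!}\,1\;0^{(f(1)+1)\,m_1!}\,1\;0^{(f(2)+1)\,m_2!}\,1\cdots,\qquad \Omega_L(f)=h^{-1}(\Omega(f)).$$

Both operators are applied to classes elementwise.

**Note 4.3** The choice $m_n=n$ suffices for all the applications. We allow other sequences in order to cover the operator of [9, Definition 7.5] exactly. There $m_n$ is the maximum of $2^{r^22^r}$ over the numbers of states $r$ of the automata for the first $n+1$ queries. That sequence is computable and nondecreasing. It is unbounded because infinitely many queries about sets are pairwise inequivalent, whereas automata of bounded size accept only finitely many languages.

**Theorem 4.4** $\Omega(\mathbb N^\omega)\in\mathrm{QAN}_0([\mathrm{Succ},<]^2)$ and $\Omega_L(\mathbb N^\omega)\in\mathrm{QAN}_0(L)$.

**Proof:** Given $\phi$, compute $k$ as in Lemma 4.1 and find $t\ge1$ with $m_t\ge k$. Read $\Omega(f)$ up to and including its $t$th 1, and call this prefix $u$. The length of every later block of 0's is a positive multiple of $k!$. Lemma 4.1 with $p=k!$ gives

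$$\phi(\Omega(f))=\phi\big(u\,(0^{k!}1)^\omega\big),$$

and Corollary 2.4 computes the right side. The second claim follows by Lemma 2.6. ■

Applied to sentences that do not mention $\mathcal F$, Theorem 4.4 decides the monadic second order theory of $(\mathbb N,\mathrm{Succ},<)$. So any proof of it must quote or reprove Büchi's decidability result.

## 5 Inferring Answers versus Inferring Programs

### 5.1 First Case

Programs can be easy to infer while answers are impossible to infer. The diagonalization below is that of [9]. Treating all machines at once removes its use of the recursion theorem for primitive recursive functions.

**Theorem 5.1** $\mathrm{PEX}_0\not\subseteq\mathrm{Q_2AN}([\emptyset])$.

**Proof:** Let $M_0,M_1,\dots$ list all Turing machines, and let $\phi$ be $(\forall y)(\exists x)[\mathcal F(x)=y]$. Put $f_e(0)=e$. To define $f_e(n+1)$, run $M_e(\phi,f_e[j])$ for $n$ steps for each $j\le n$. If some of these computations halt, and the one with the largest $j$ outputs 0, let $f_e(n+1)$ be the least number missing from $f_e[n]$. Otherwise let $f_e(n+1)=e$.

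The functions $f_e$ are total and uniformly computable, and $f_e(0)=e$. Hence $\{f_e:e\in\mathbb N\}\in\mathrm{PEX}_0$.

Suppose $M_e$ is an answer inference machine. If its guesses on $(\phi,f_e)$ converge to 0, then $f_e$ is onto. If they converge to 1, then $f_e$ has finite range. So $M_e$ does not infer $\phi(f_e)$. ■

### 5.2 Second Case

**Definition 5.2** ([9]) A passive inference type $\mathcal I$ is *invariant under* $\Omega$ if $\mathcal C\in\mathcal I\Leftrightarrow\Omega(\mathcal C)\in\mathcal I$ for every concept class $\mathcal C$.

By Note 2.7, an invariant type also satisfies

$$\mathcal C\in\mathcal I\ \Leftrightarrow\ \Omega_L(\mathcal C)\in\mathcal I. \tag{1}$$

The next lemma supplies invariant types. Call an operator $\Gamma$ a *coding* if one oracle machine computes $\Gamma(f)$ from $f$ and another computes $f$ from $\Gamma(f)$. The operator $\Omega$ is a coding, since $f(n)$ can be read off the length of block $n$.

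Call a coding a *spreading* if there are a computable injection $\pi$ with decidable range and a computable $g$ such that, for every $f$, we have $\Gamma(f)(\pi(n))=f(n)$ for all $n$ and $\Gamma(f)(x)=g(x)$ for $x$ outside the range of $\pi$. The renaming $X\mapsto h^{-1}(X)$ is a spreading, with $\pi=h^{-1}$ and $g=0$.

**Lemma 5.3** Let $\mathcal I$ be a standard type and let $\mathcal C$ be a concept class in the domain of a coding $\Gamma$. Then $\mathcal C\in\mathcal I\Leftrightarrow\Gamma(\mathcal C)\in\mathcal I$ in each of these cases:

- a) $\mathcal I$ allows no anomalies;
- b) $\Gamma$ is a spreading.

In particular, $[c,d]\mathrm{EX}_j$ and $[c,d]\mathrm{BC}$ are invariant under $\Omega$.

**Proof:** Given $\Gamma(f)$, compute $f$, feed it to the learners for $\mathcal C$, and replace each conjecture $e$ by a program $s(e)$. Since $s$ will be a computable function of $e$ alone, this creates no new changes of conjecture.

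In case (a), $s(e)$ runs the machine for $\Gamma$ with program $e$ as its oracle. If $e$ computes $f$, then $s(e)$ computes $\Gamma(f)$. For the converse, exchange the two oracle machines.

In case (b), $s(e)$ on input $\pi(n)$ runs $e$ on $n$, and on other inputs it follows $g$. For the converse, replace $e$ by the program that on input $n$ runs $e$ on $\pi(n)$. Neither replacement increases the number of errors.

In every case, each successful learner remains successful. ■

**Theorem 5.4** If $\mathcal I$ is invariant under $\Omega$ and $\mathrm{DEC}\notin\mathcal I$, then $\Omega_L(\mathrm{DEC})\in\mathrm{QAN}_0(L)-\mathcal I$.

**Proof:** Combine Theorem 4.4 with (1). ■

## 6 Lifting Results to Query Inference Types

### 6.1 Relationships Among Learning Machines

**Definition 6.1** ([11]) A *query learner* for $L$ is a learner that may also ask queries in $L$ about $f$ and receive their correct answers. The type $\mathrm Q\mathcal I(L)$ is defined by the success criterion of $\mathcal I$, using query learners.

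It makes no difference whether a query learner also reads the data, since it can find $f(x)$ by asking $\mathcal F(x)=0$, $\mathcal F(x)=1$, and so on. Thus $\mathcal I\subseteq\mathrm Q\mathcal I(L)$. The following simulation is from [9].

**Lemma 6.2** If a concept class $\mathcal C$ is in $\mathrm{QAN}_0(L)$, then $\mathcal C\in\mathrm Q\mathcal I(L)\Leftrightarrow\mathcal C\in\mathcal I$.

**Proof:** Simulate each query learner, and whenever it asks a query, compute the answer from the data. On every $f\in\mathcal C$ this passive learner outputs the same sequence of conjectures as the query learner. ■

For concrete applications we quote the passive results that are to be lifted. They play no part in the proof of the lifting lemma.

- (P1) For $n\ge1$, $[1,n]\mathrm{EX}\subset[1,n+1]\mathrm{EX}$ and $[1,n]\mathrm{BC}\subset[1,n+1]\mathrm{BC}$ [16]. In particular, $\mathrm{DEC}\notin[1,n]\mathrm{BC}$.
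- (P2) For $n\ge1$ and $a\in\mathbb N$, $[1,n]\mathrm{BC}^a\subseteq[1,n(a+1)]\mathrm{BC}$ [4].
- (P3) $[2,4]\mathrm{EX}_0\not\subseteq[1,2]\mathrm{EX}_0$, and $[24,49]\mathrm{EX}_0\not\subseteq[c,d]\mathrm{EX}_0$ whenever $24/49<c/d\le1/2$ [5,12].

**Theorem 6.3** For $n\ge1$ and $a\in\mathbb N$, $\mathrm{QAN}_0(L)\not\subseteq[1,n]\mathrm{QBC}^a(L)$.

**Proof:** By (P1), Lemma 5.3 and Theorem 5.4, the class $\Omega_L(\mathrm{DEC})$ is in $\mathrm{QAN}_0(L)$ but not in $[1,n(a+1)]\mathrm{BC}$. By (P2) it is not in $[1,n]\mathrm{BC}^a$. Now apply Lemma 6.2. ■

### 6.2 The Lifting Lemma

**Theorem 6.4** Let $L\le_{\mathbb N}[\mathrm{Succ},<]^2$, and let $\mathcal I$ and $\mathcal J$ be passive inference types invariant under $\Omega$.

- a) For every concept class $\mathcal C$, $\ \Omega_L(\mathcal C)\in\mathrm Q\mathcal I(L)\Leftrightarrow\mathcal C\in\mathcal I$.
- b) If $\mathcal J-\mathcal I\ne\emptyset$, then $\mathcal J-\mathrm Q\mathcal I(L)\ne\emptyset$, and hence $\mathrm Q\mathcal J(L)-\mathrm Q\mathcal I(L)\neq\emptyset$.

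**Proof:** By Theorem 4.4 and Lemma 6.2, $\Omega_L(\mathcal C)$ is in $\mathrm Q\mathcal I(L)$ exactly when it is in $\mathcal I$. Together with (1), this proves (a).

For (b), take $\mathcal C\in\mathcal J-\mathcal I$. Then $\Omega_L(\mathcal C)\in\mathcal J$ by (1), and $\Omega_L(\mathcal C)\notin\mathrm Q\mathcal I(L)$ by (a). ■

**Note 6.5** Lemma 8.7 of [9] states part (a), for $[\mathrm{Succ},<]^2$, with $\mathcal C$ in place of $\Omega_L(\mathcal C)$. The operator is needed there. The class of sets with at most one element is not in $\mathrm{EX}_0$, but it can be learned with no change of conjecture after asking whether the set is empty. The statements of Theorems 8.8 and 8.9 of [9] are unaffected.

**Corollary 6.6** Let $L\le_{\mathbb N}[\mathrm{Succ},<]^2$ and $n\ge1$.

- a) $[1,n]\mathrm{QEX}(L)\subset[1,n+1]\mathrm{QEX}(L)$ and $[1,n]\mathrm{QBC}(L)\subset[1,n+1]\mathrm{QBC}(L)$.
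- b) $[1,2]\mathrm{QEX}_0(L)\subset[2,4]\mathrm{QEX}_0(L)\subset[24,49]\mathrm{QEX}_0(L)$.
- c) $[24,49]\mathrm{QEX}_0(L)-[c,d]\mathrm{QEX}_0(L)\ne\emptyset$ whenever $24/49<c/d\le1/2$.

**Proof:** The inclusions are obtained by duplicating teams and adding idle members. The separations follow from (P1) and (P3) by Lemma 5.3(a) and Theorem 6.4. ■

### 6.3 Anomalies

Query inference with anomalies was studied in [7], and Gasarch and Lee ask whether their lifting lemma extends to it. The obstacle is that one wrong value of $f$ shifts all later blocks of $\Omega(f)$. For classes of sets, Lemma 4.1 lets us use a coding that shifts nothing.

**Theorem 6.7** Let $L\le_{\mathbb N}[\mathrm{Succ},<]^2$, and let $\mathcal I$ and $\mathcal J$ be standard types, possibly with anomalies. If $\mathcal J-\mathcal I$ contains a class of sets, then $\mathcal J-\mathrm Q\mathcal I(L)\neq\emptyset$.

**Proof:** Let $\mathcal S\in\mathcal J-\mathcal I$ be a class of sets, and define

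$$\Theta(A)=\{(2n+1)!:n\in\mathbb N\}\cup\{(2n+2)!:n\in A\}.$$

This is a spreading. Two applications of Lemma 5.3(b) show that $\mathcal S'=h^{-1}(\Theta(\mathcal S))$ is in $\mathcal J-\mathcal I$.

Given $\phi$ in $[\mathrm{Succ},<]^2$, compute $k$ as in Lemma 4.1. Let $u$ be the prefix of $\Theta(A)$ that ends with the 1 in position $(2k+1)!$. This 1 and the infinitely many later ones all lie at multiples of $k!$. So Lemma 4.1 applies with $p=k!-1\ge k$, and Corollary 2.4 computes $\phi(\Theta(A))$.

By Lemma 2.6, $\mathcal S'\in\mathrm{QAN}_0(L)$. By Lemma 6.2, $\mathcal S'\notin\mathrm Q\mathcal I(L)$. ■

## 7 Open Problems

**Anomalies for arbitrary functions:** Theorem 6.7 needs a witness made of sets. Does every separation between standard types have such a witness? If not, do the remaining separations still lift?

**Inclusions:** Gasarch and Lee also ask whether inclusions between passive team types carry over to their query versions. Our argument concerns only classes on which queries are useless, so it leaves that question open.
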